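\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\W{\mathbb W}
\def\dif{\mathrm d}
\def\ep{\varepsilon}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\cS{\mathcal S}
\def\one{\mathbf 1}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{A separation principle for learning from the past\\ of a changing project}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradual irreversible investment in a project whose state is a hidden two-state Markov chain observed in Brownian noise. Each increase of the stake uncovers an older part of the observation record. We solve the problem for every deterministic learning schedule, discrete or continuous, and for every continuous payoff of suitable growth that is linear in the stake and whose value of waiting decreases with the belief. It is optimal to keep the timing rule of the problem without learning from the past, and to apply it to the Wonham filter started, at the oldest visible date, from a deterministic optimistic prior. This prior is an index of Gittins type and depends on neither the payoff nor the discount rate. We give a formula for the value and a condition for uniqueness. For a stationary irreducible chain and a linear schedule, we find the exact logarithmic rate at which the optimistic prior tends to one as the record grows. We also show that with three hidden states there is in general no such payoff-independent prior.
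\end{abstract}

\section{Introduction}\label{ch1}

Consider an investor who builds up an irreversible stake in a project while observing a noisy signal of its state. Ownership opens the project's records, and a larger stake gives access to an older part of them. This is the \textbf{learning-from-the-past} effect introduced by Tolonen-Weckstr\"om~\cite{TW}. In that work the state of the project never changes. Here it may change, so an old record can be out of date.

Informally, the problem is
\begin{equation}\label{intro}
\begin{cases}
\dif X_t=\mu_{\theta_t}\dif t+\sigma\dif W_t,\\
\text{at time $t\ge0$ the investor knows $X$ on $[-a(U_t),t]$},\\
\text{maximize }\ \E\left[\int_{[0,\infty)} g(t,X_t,\theta_t)\,\dif U_t\right],
\end{cases}
\end{equation}
where $\theta$ is a hidden Markov chain on $\{0,1\}$, the increasing process $U\le1$ is the stake, and $g$ is the discounted payoff per unit. The increasing function $a$ is the \textit{learning schedule}. In~\cite{TW}, $\theta$ is constant, $g=e^{-rt}\mu_\theta$, and the stake is bought in $N$ equal tranches. One-sided boundaries are found there by backward induction and smooth fit, and the schedule $a(u)=\delta u$ is left for further research.

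When $\theta$ is constant, a stretch of the past is statistically the same as a stretch of the future. Investing then only runs a one-dimensional belief process forward, and the analysis in~\cite{TW} rests on this. When $\theta$ switches, the two kinds of observation are no longer interchangeable. To use an older record, the investor needs the joint posterior of the states at both ends of the window. Dynamic programming then leads to a degenerate free-boundary problem in three belief variables and the stake, and also in $(t,X_t)$ for a general payoff.

Our main result, Theorem~\ref{main}, solves this problem. Let $b(t,X_t)$ be the belief at which an investor with a single investment and no access to the past should invest. We assume that this investor's value of waiting decreases with the belief, and that $g$ is continuous and satisfies a growth bound. Then the following rule is optimal in~\eqref{intro}:
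\begin{quote}
\textit{At stake $u$, run the usual filter over the window $[-a(u),t]$, but start it from a number $p(u)$ in place of the true prior. Invest for as long as its current value is at least $b(t,X_t)$.}
\end{quote}
The function $p$ is deterministic and is given by~\eqref{p}. It does not depend on $g$, and $b$ does not depend on $a$. Timing and learning thus separate, although the control determines what is observed. The same recipe solves the problem for the payoff of~\cite{TW} and for the real options of~\cite{DMV} and~\cite{GN}, each with or without switching and for any schedule.

We then examine the optimistic prior $p$. For a continuous schedule, an investor who uses the true prior in the above rule gains exactly nothing from the past (Proposition~\ref{myopic}). For a stationary irreducible chain and a linear schedule, $1-p$ is of order $1/\log d$ when a record of length $d$ remains unread, against $O(1/d)$ for a constant state (Theorem~\ref{deep}). Finally, the principle fails for three hidden states, already with two tranches and no switching (Proposition~\ref{three}).

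\subsection{Related literature}

Investment timing with a constant unknown drift is studied in~\cite{DMV,GN}, and discounted stopping of a hidden two-state chain in~\cite{Gap}. In these works the decision does not affect the information. Stopping rules computed from an incorrect prior are used in~\cite{GN} as a tool for studying the boundary. In our problem such rules make up the optimal strategy.

Investment with a controlled learning rate is treated for a constant state in~\cite{HS,LBD}. Controlled learning about a changing state appears in~\cite{KR,DS}. There the control acts on current observations, and the belief stays one-dimensional. The general theory of controlled filtrations in~\cite{GZ} works under a hypothesis that rules out the recovery of unused past information. The classical separation theorem~\cite{Wsep} concerns a model in which the control does not change the quality of the estimate.

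We borrow several ideas from bandit theory. The ratio in~\eqref{p} is a finite-horizon index of the kind introduced in~\cite{BJK} and developed in~\cite{Git}. The use of the running minimum of an index comes from~\cite{Man,Web,EK}, and a related representation solves singular control problems with a fixed filtration in~\cite{BEK}. Our value formula resembles Whittle's integral~\cite{Whi}, and our strategies are defined in the spirit of the multiparameter formulation in~\cite{Man}. The index theorem concerns independent arms with separate rewards, whereas here the past and the future carry information about one hidden process and enter one payoff. The new steps are Lemma~\ref{key}, which lets an index be combined with a general timing problem, and the observation in Lemma~\ref{past} that the index is a filter with a deterministic starting point.

\subsection{Structure of the article}

Section~\ref{ch2} defines the model. In Section~\ref{ch3}, a candidate strategy is assembled from two ordinary stopping problems. Section~\ref{ch4} bounds the payoff of an arbitrary strategy by means of supporting lines. Optimality and uniqueness are proved in Section~\ref{ch5}. Section~\ref{ch6} studies the role of the prior, of calendar time, of the length of the record and of the number of states.

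\section{Problem set-up}\label{ch2}

Fix $\delta>0$. Let $(\theta_t)_{t\ge-\delta}$ be a Markov chain on $\{0,1\}$ with generator
\[
Q=\begin{pmatrix}-\lambda_0&\lambda_0\\ \lambda_1&-\lambda_1\end{pmatrix},\qquad \lambda_0,\lambda_1\ge0.
\]
Write $\pi(t)=\P(\theta_t=1)$ and $\pi=\pi(0)$, and assume that $0<\pi(-\delta)<1$. With an independent two-sided Brownian motion $W$, put
\[
X_t=\int_0^t\mu_{\theta_s}\dif s+\sigma W_t,\qquad t\ge-\delta,
\]
where $\sigma>0$ and $\mu_0\ne\mu_1$. Let $\rho=(\mu_1-\mu_0)/\sigma$. We write $\P_i=\P(\,\cdot\mid\theta_0=i)$ for $i=0,1$, and $\P_x=(1-x)\P_0+x\P_1$ for $x\in[0,1]$. The words increasing and decreasing are used in the weak sense.

\subsection*{The filter}

Let $\bar x$ be the row vector $(1-x,x)$ and let $\one=(1,1)^\top$. Put $B_t=(X_t-\mu_0t)/\sigma$, $H=\diag(0,1)$ and $E_t=\diag(1,e^{\rho B_t-\rho^2t/2})$. For $s\le t$ define
\begin{equation}\label{M}
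M_{s,t}=E_s^{-1}R_{s,t}E_t,\qquad\text{where }\ \partial_tR_{s,t}=R_{s,t}E_tQE_t^{-1},\quad R_{s,s}=\Id.
\end{equation}
This is the pathwise solution of the Zakai equation $\dif M_{s,t}=M_{s,t}(Q\dif t+\rho H\dif B_t)$. It is continuous in $(s,t)$ and in the path, and it depends only on the increments of $X$ over $[s,t]$. It has nonnegative entries and positive determinant, and $M_{s,t}M_{t,t'}=M_{s,t'}$.

We use two standard facts of filtering theory, see~\cite{Won,LS}. Let $\W$ be the law under which $B$ is a two-sided Brownian motion. First, given $\theta_s=i$, the joint law of the event $\{\theta_t=j\}$ and the increments of $X$ over $[s,t]$ has density $M_{s,t}(i,j)$ with respect to $\W$. A prior $x$ at time $s$ is therefore updated to
\[
\Phi_{s,t}(x):=\frac{(\bar xM_{s,t})_1}{\bar xM_{s,t}\one}
\]
at time $t$. The map $\Phi_{s,t}$ is continuous and strictly increasing on $[0,1]$, and $\Phi_{s,t'}=\Phi_{t,t'}\circ\Phi_{s,t}$. Second, under $\P_x$ the process $\Pi_t=\Phi_{0,t}(x)$ satisfies
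\begin{equation}\label{wonham}
\begin{cases}
\dif\Pi_t=\big(\lambda_0(1-\Pi_t)-\lambda_1\Pi_t\big)\dif t+\rho\Pi_t(1-\Pi_t)\dif\tilde W_t,\\
\dif X_t=\big(\mu_0+(\mu_1-\mu_0)\Pi_t\big)\dif t+\sigma\dif\tilde W_t,
\end{cases}
\end{equation}
where the Brownian motion $\tilde W$ generates the same filtration as $(X_t)_{t\ge0}$. We write
\[
\Lambda(d):=\Phi_{-d,0}(\pi(-d))
\]
for the posterior probability of $\{\theta_0=1\}$ after reading a record of length $d$.

\subsection*{Strategies and payoffs}

A \textit{learning schedule} is an increasing right-continuous function $a:[0,1]\to[0,\delta]$ with $a(0)=0$. The main examples are $a(u)=\delta u$ and $a(u)=\ep\lfloor Nu\rfloor$ with $N\ep=\delta$. On the path space of $X$, let
\[
\G_u=\sigma\{X_s:-a(u)\le s\le0\},\qquad \F_t=\sigma\{X_s:0\le s\le t\}.
\]
A \textit{strategy} is a family $(\tau_u)_{u\in[0,1)}$ of $[0,\infty]$-valued functionals of $X$, increasing in $u$, such that
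\[
\{\tau_u<t\}\in\G_u\vee\F_t\qquad\text{for all }u,t.
\]
The unit $u$ is bought at time $\tau_u$, and the stake is $U_t=\Leb\{u:\tau_u\le t\}$. Every increasing right-continuous $U$ with values in $[0,1]$ and $\{U_t>u\}\in\G_u\vee\F_t$ arises in this way, through $\tau_u=\inf\{t:U_t>u\}$. The decision to go beyond the stake $u$ is thus based on the record available at that stake. This removes the circularity in~\eqref{intro}.

The payoff is a continuous function $g:[0,\infty)\times\mathbb R\times\{0,1\}\to\mathbb R$. Throughout, we assume that
\begin{equation}\label{growth}
|g(t,y,i)|\le Ce^{-rt}(1+e^{\kappa y}),\qquad\text{where } r>0,\quad \kappa\ge0,\quad r>\kappa\max\{\mu_0,\mu_1\}+\tfrac12\kappa^2\sigma^2.
\end{equation}
We extend $g$ affinely to beliefs $x\in[0,1]$ in its last argument. All payoffs are zero at $t=\infty$. The investor's problem is
\begin{equation}\label{problem}
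\mathcal V=\sup_{(\tau_u)}J\big((\tau_u)\big),\qquad J\big((\tau_u)\big)=\E\left[\int_0^1g(\tau_u,X_{\tau_u},\theta_{\tau_u})\,\dif u\right].
\end{equation}
A change of variables shows that $J$ is the objective in~\eqref{intro}. The family $(\tau_{u+})$ is jointly measurable. It agrees with $(\tau_u)$ off a countable set of $u$ for each path, and almost surely for all but countably many $u$. We can therefore use Fubini's theorem freely.

The corresponding problem with a single investment and no past has the value
\begin{equation}\label{single}
V(t,y,x)=\sup_\tau\E_x\left[g(t+\tau,y+X_\tau,\theta_\tau)\right].
\end{equation}
Here and below, $\tau$ denotes a $[0,\infty]$-valued stopping time of $(\F_{t+})_{t\ge0}$. We call $D:=V-g\ge0$ the \textit{value of waiting}.

\begin{assumpt}\label{ass}
For every $(t,y)$, the function $x\mapsto D(t,y,x)$ is decreasing.
\end{assumpt}

\begin{lem}\label{examples}
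With $r$ and $\kappa$ as in~\eqref{growth}, Assumption~\ref{ass} holds for all $\lambda_0,\lambda_1\ge0$ in each of the following cases.
\begin{enumerate}[(a)]
\item $\mu_0<\mu_1$ and $g(t,y,x)=e^{-rt}(x-K)$, where $K\in(0,1)$.
\item $\mu_0<\mu_1$ and $g(t,y,x)=\E_x\int_0^\infty e^{-r(t+s)}c(y+X_s,\theta_s)\,\dif s$, where $c$ is continuous, increasing in both arguments, and $|c(y,i)|\le C(1+e^{\kappa y})$.
\item $\mu_1<\mu_0$ and $g(t,y,x)=e^{-rt}(e^y-I)$, where $I>0$ and $\kappa=1$.
\end{enumerate}
\end{lem}

\begin{proof}
Solve~\eqref{wonham} for all starting points $x$ with the same $\tilde W$. By the comparison theorem~\cite[Chapter IX.3]{RY}, $\Pi_s$ is increasing in $x$. Hence $X_s$ is increasing in $x$ if $\mu_0<\mu_1$, and decreasing if $\mu_1<\mu_0$. In case (b), with $c$ extended affinely,
\[
D(t,y,x)=\sup_\tau\E_x\left[-\int_0^\tau e^{-r(t+s)}c(y+X_s,\Pi_s)\,\dif s\right],
\]
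which is decreasing in $x$. Case (a) is case (b) with
\begin{equation}\label{c}
c(x)=r(x-K)-\lambda_0(1-x)+\lambda_1x.
\end{equation}
In case (c), $V$ is decreasing in $x$ and $g$ does not depend on $x$.
\end{proof}

Up to a constant factor, (a) is the payoff of~\cite{TW}. Case (b) with $c=e^y-rI$ is the profit flow of~\cite{GN}. Case (c) is the lump-sum payoff of~\cite{DMV}, with state $1$ denoting slow growth. In each case, state $1$ is the state that favors early investment, and this is the sense in which we speak of optimism.

\section{Finding a candidate solution}\label{ch3}

Assumption~\ref{ass} is in force in Sections~\ref{ch3}--\ref{ch5}.

\subsection*{The problem without a past}

Recall the following fact of optimal stopping theory, see~\cite{ElK,PS}. For a continuous adapted reward with integrable supremum on a compact time interval, the first time at which the reward meets its right-continuous Snell envelope is the smallest optimal stopping time.

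By~\eqref{wonham}, $X_s\le s\max\{\mu_0,\mu_1\}+\sigma\tilde W_s$. Hence~\eqref{growth} bounds $|g(t+s,y+X_s,\Pi_s)|$, locally uniformly in $(t,y,x)$, by a process that has an integrable supremum and tends to zero. The reward in~\eqref{single} is therefore continuous on $[0,\infty]$, and $V$ is continuous by dominated convergence. By the Markov property, the Snell envelope under $\P_x$ is the nonnegative supermartingale $V(t,X_t,\Phi_{0,t}(x))$.

Define
\[
b(t,y)=\inf\{x\in[0,1]:D(t,y,x)=0\},\qquad\inf\emptyset=\infty.
\]
By Assumption~\ref{ass}, $D(t,y,x)=0$ if and only if $x\ge b(t,y)$. Consequently,
\begin{equation}\label{T}
T(x):=\inf\{t\ge0:\Phi_{0,t}(x)\ge b(t,X_t)\}
\end{equation}
is optimal for $V_0(x):=V(0,0,x)$. For every path, $T(x)$ is decreasing in $x$, and the infimum is attained when it is finite.

\subsection*{The problem without waiting}

Suppose next that all purchases must be made at time zero, and that a unit pays $\theta_0-x$. The investor reads backwards while buying and only decides at which stake to stop.

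For $u\le v\le1$, let $\G^u_v$ be the completed $\sigma$-algebra generated by the increments of $X$ over $[-a(v),-a(u)]$. This filtration is right-continuous in $v$, since $a$ is right-continuous and the law of the past is equivalent to $\W$. Let $\cS_u$ be the set of its $[u,1]$-valued stopping times, which we call \textit{stopping levels}. The value of the problem without waiting is
\begin{equation}\label{w}
w(x)=\sup_{\eta\in\cS_0}\E\left[\eta(\theta_0-x)\right],\qquad x\in\mathbb R.
\end{equation}
The function $w$ is convex and $1$-Lipschitz, with $w(0)=\pi$ and $w(1)=0$.

For $u\in[0,1)$, we define the \textbf{optimistic prior}
\begin{equation}\label{p}
p(u):=\sup\left\{\frac{\E\left[(\eta-u)\,\theta_{-a(u)}\right]}{\E[\eta-u]}\ :\ \eta\in\cS_u,\ \E[\eta-u]>0\right\}.
\end{equation}
The choice $\eta=1$ shows that $\pi(-a(u))\le p(u)\le1$. We also define
\begin{equation}\label{Gamma}
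\Pi^u_t:=\Phi_{-a(u),t}(p(u)),\qquad\Gamma_u:=\inf_{0\le v\le u}\Pi^v_0.
\end{equation}
As an infimum of continuous functionals of the path on $[-a(u),0]$, the variable $\Gamma_u$ is $\G_u$-measurable.

\begin{lem}\label{past}
For every $x\in[0,1]$, both $\Leb\{u:\Gamma_u>x\}$ and $\Leb\{u:\Gamma_u\ge x\}$ belong to $\cS_0$ and attain $w(x)$.
\end{lem}

\begin{proof}
For $\eta\in\cS_u$, let $m_\eta$ be the row vector with entries $\E[(\eta-u)1_{\{\theta_{-a(u)}=i\}}]$, $i=0,1$. For a column vector $h$, put
\[
\psi_u(h)=\sup_{\eta\in\cS_u}m_\eta h=\sup_{\eta\in\cS_u}\E\left[(\eta-u)h_{\theta_{-a(u)}}\right].
\]
This function is nonnegative, positively homogeneous and $1$-Lipschitz in the maximum norm $|\cdot|$.

Let $u\le v$, $M=M_{-a(v),-a(u)}$ and $z=\pi(-a(v))$. We claim that
\begin{equation}\label{dpp}
\esssup_{\eta\in\cS_u,\ \eta\ge v}\E\left[(\eta-v)h_{\theta_{-a(u)}}\,\middle|\,\G^u_v\right]=\frac{\psi_v(Mh)}{\bar zM\one}.
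\end{equation}
Given $\G^u_v$, the pair $(\theta_{-a(v)},\theta_{-a(u)})$ equals $(i,j)$ with probability $\bar z_iM(i,j)/\bar zM\one$. Given $\theta_{-a(v)}$, the increments before $-a(v)$ are independent of the later states and increments. For $\eta\in\cS_v$, the conditional expectation in~\eqref{dpp} therefore equals $m_\eta Mh/\bar zM\one$. A countable dense set of vectors $m_\eta$ gives the inequality $\ge$. A general $\eta\ge v$ becomes an element of $\cS_v$ when the increments over $[-a(v),-a(u)]$ are fixed, which gives $\le$.

The family in~\eqref{dpp} is directed upwards, so we may take expectations. Since $\eta-u$ and $\eta\vee v-v$ differ by at most $v-u$, we obtain
\[
\left|\psi_u(h)-\E^{\W}\psi_v(Mh)\right|\le(v-u)|h|.
\]
As $v\downarrow u$ we have $\E^\W|Mh-h|\to0$. Hence $u\mapsto\psi_u(h)$ is right-continuous.

Now fix $x\in\mathbb R$ and let $h^x=(-x,1-x)^\top$. Problem~\eqref{w} is the stopping problem for the bounded continuous reward $Y_u=\int_0^u(\Lambda(a(v))-x)\,\dif v$. By~\eqref{dpp}, its Snell envelope is $Y+Z$, where
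\[
Z_u=\frac{\psi_u(M_{-a(u),0}h^x)}{\overline{\pi(-a(u))}\,M_{-a(u),0}\one}
\]
is right-continuous and $Z_1=0$. Thus $\eta^x:=\inf\{u:Z_u=0\}$ attains $w(x)$.

A nonzero $m_\eta$ is a positive multiple of $\bar y$, where $y$ is the ratio in~\eqref{p}. Moreover, $\bar yM_{-a(u),0}h^x$ has the sign of $\Phi_{-a(u),0}(y)-x$. Since $\Phi_{-a(u),0}$ is continuous and increasing, for $u<1$ we have
\[
Z_u>0\quad\Longleftrightarrow\quad\Pi^u_0>x.
\]
It follows that
\[
\Leb\{u:\Gamma_u>x\}\le\eta^x\le\Leb\{u:\Gamma_u\ge x\}\qquad\text{for all }x\in\mathbb R.
\]
Hence $\eta^{x'}$ tends to the left-hand side as $x'\downarrow x$, and to the right-hand side as $x'\uparrow x$. Both limits are stopping levels. They attain $w(x)$ by bounded convergence and the continuity of $w$.
\end{proof}

\subsection*{The candidate}

We combine the two solutions by setting
\begin{equation}\label{candidate}
\tau^*_u:=T(\Gamma_u),\qquad u\in[0,1).
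\end{equation}
This family is increasing in $u$. It is a strategy because
\[
\{\tau^*_u\le t\}=\Big\{\min_{0\le s\le t}D\big(s,X_s,\Phi_{0,s}(\Gamma_u)\big)=0\Big\}\in\G_u\vee\F_t.
\]

\section{Study of the supporting lines}\label{ch4}

For a stopping time $\tau$, put
\[
j_i(\tau)=\E_i\left[g(\tau,X_\tau,\theta_\tau)\right],\quad i=0,1,\qquad A(\tau)=\E_1\left[V\big(\tau,X_\tau,\Phi_{0,\tau}(1)\big)\right].
\]
Under the prior $x$, stopping at $\tau$ earns $(1-x)j_0(\tau)+xj_1(\tau)$. This line lies below the convex function $V_0$.

We want to express the constraint that $\tau_u$ increases in $u$ in terms of these lines. The numbers $j_0(\tau)$ and $j_1(\tau)$ do not serve this purpose, since in general neither is monotone in $\tau$. The number $A(\tau)$ is monotone, and the next lemma shows that the line stays below $V_0$ when $j_1$ is raised to $A$.

\begin{lem}\label{key}
Let $\tau\le\tau'$ be stopping times. Then
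\begin{enumerate}[(i)]
\item $j_1(\tau)\le A(\tau)\le V_0(1)$ and $A(\tau')\le A(\tau)$,
\item $(1-x)j_0(\tau)+xA(\tau)\le V_0(x)$ for all $x\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from $g\le V$ and optional sampling under $\P_1$. For (ii), optional sampling under $\P_x$ gives
\[
V_0(x)\ge(1-x)j_0(\tau)+xj_1(\tau)+\E_x\left[D\big(\tau,X_\tau,\Phi_{0,\tau}(x)\big)\right].
\]
We have $D\ge0$ and $\P_x\ge x\P_1$. Also, $\Phi_{0,\tau}(x)\le\Phi_{0,\tau}(1)$ for every path. By Assumption~\ref{ass}, the last expectation is therefore at least
\[
x\,\E_1\left[D\big(\tau,X_\tau,\Phi_{0,\tau}(1)\big)\right]=x\big(A(\tau)-j_1(\tau)\big).\qedhere
\]
\end{proof}

For $\alpha\in\mathbb R$, let $V_0^*(\alpha)=\max_{x\in[0,1]}(\alpha x-V_0(x))$, and let $\chi(\alpha)$ be the largest maximizer. The function $\chi$ is increasing and is the right derivative of $V_0^*$. The greatest affine minorant of $V_0$ with slope $\alpha$ is $L_\alpha(x)=\alpha x-V_0^*(\alpha)$, and
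\begin{equation}\label{lines}
L_{\alpha''}(x)-L_{\alpha'}(x)=\int_{\alpha'}^{\alpha''}\big(x-\chi(\alpha)\big)\,\dif\alpha.
\end{equation}
In particular, $L_\alpha(1)$ is continuous and increasing in $\alpha$.

The line of $T(x)$ supports $V_0$ at $x$. Denoting its slope by $\hat\alpha(x)$, we have
\begin{equation}\label{Tline}
j_i(T(x))=L_{\hat\alpha(x)}(i),\qquad i=0,1.
\end{equation}
By convexity, $\hat\alpha$ is increasing. Write $\alpha_0=\hat\alpha(0)$ and $\alpha_1=\hat\alpha(1)$. Convexity also gives $(\hat\alpha(x)-\alpha)(x-\chi(\alpha))\ge0$. If $\hat\alpha(x)=\alpha$, then $x$ is a maximizer and so $x\le\chi(\alpha)$. Hence
\begin{equation}\label{interval}
\{x\in[0,1]:\hat\alpha(x)>\alpha\}\quad\text{equals either }(\chi(\alpha),1]\text{ or }[\chi(\alpha),1].
\end{equation}
Finally, $V_0(\pi)$ is the maximum of $L_\alpha(\pi)$ over $\alpha\in[\alpha_0,\alpha_1]$, so~\eqref{lines} yields
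\begin{equation}\label{V0}
V_0(\pi)=L_{\alpha_0}(\pi)+\int_{\alpha_0}^{\alpha_1}\big(\pi-\chi(\alpha)\big)^+\dif\alpha.
\end{equation}

\begin{lem}\label{slope}
Let $S(\tau)=\min\{\alpha\ge\alpha_0:L_\alpha(1)\ge A(\tau)\}$. Then $S(\tau)\in[\alpha_0,\alpha_1]$, $S(\tau)$ is decreasing in $\tau$, and
\[
j_i(\tau)\le L_{S(\tau)}(i),\qquad i=0,1.
\]
\end{lem}

\begin{proof}
Since $L_{\alpha_1}(1)=V_0(1)$, Lemma~\ref{key}(i) gives all claims except the inequality for $i=0$. Write $S=S(\tau)$. If $S=\alpha_0$, then $j_0(\tau)\le V_0(0)=L_S(0)$.

If $S>\alpha_0$, then $L_S(1)=A(\tau)$ and $L_\alpha(1)<A(\tau)$ for every $\alpha<S$. By Lemma~\ref{key}(ii), the line through $(0,j_0(\tau))$ and $(1,A(\tau))$ is a minorant of $V_0$. Its slope $\alpha'=A(\tau)-j_0(\tau)$ therefore satisfies $L_{\alpha'}(1)\ge A(\tau)$, and so $\alpha'\ge S$. Thus $j_0(\tau)\le A(\tau)-S=L_S(0)$.
\end{proof}

\begin{prop}\label{upper}
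Every strategy satisfies
\[
J\big((\tau_u)\big)\le\hat{\mathcal V}:=L_{\alpha_0}(\pi)+\int_{\alpha_0}^{\alpha_1}w(\chi(\alpha))\,\dif\alpha.
\]
\end{prop}

\begin{proof}
Let $\omega$ be the path of $X$ on $[-\delta,0]$. For fixed $\omega$, the functional $\tau_u$ is a stopping time $\tau_u^\omega$ of $(\F_{t+})$. Given $\theta_0$, the path $\omega$ is independent of $(X_t,\theta_t)_{t\ge0}$. Hence, with $S_u=S(\tau^\omega_u)$, Lemma~\ref{slope} gives
\begin{equation}\label{first}
J\big((\tau_u)\big)=\E\int_0^1j_{\theta_0}(\tau^\omega_u)\,\dif u\le\E\int_0^1L_{S_u}(\theta_0)\,\dif u.
\end{equation}
By Fubini's theorem, $A(\tau_u^\omega)$ is $\G_u$-measurable, and then so is $S_u$. By Lemma~\ref{slope}, $S_u$ is decreasing in $u$. Therefore $\eta_\alpha:=\Leb\{u:S_u>\alpha\}$ belongs to $\cS_0$, because $\{\eta_\alpha<u\}$ is the union of the events $\{S_v\le\alpha\}$ over rational $v<u$. By~\eqref{lines},
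\begin{equation}\label{layers}
\E\int_0^1L_{S_u}(\theta_0)\,\dif u=L_{\alpha_0}(\pi)+\int_{\alpha_0}^{\alpha_1}\E\left[\eta_\alpha\big(\theta_0-\chi(\alpha)\big)\right]\dif\alpha.
\end{equation}
The last integrand is at most $w(\chi(\alpha))$.
\end{proof}

\section{Main results}\label{ch5}

We first verify the candidate.

\begin{prop}\label{verif}
The strategy~\eqref{candidate} satisfies $J((\tau_u^*))=\hat{\mathcal V}$.
\end{prop}

\begin{proof}
By~\eqref{Tline} and the equality in~\eqref{first},
\[
J\big((\tau^*_u)\big)=\E\int_0^1L_{\hat\alpha(\Gamma_u)}(\theta_0)\,\dif u.
\]
Identity~\eqref{layers} holds with $\hat\alpha(\Gamma_u)$ in place of $S_u$, and with $\eta^*_\alpha=\Leb\{u:\hat\alpha(\Gamma_u)>\alpha\}$ in place of $\eta_\alpha$. By~\eqref{interval}, $\eta^*_\alpha$ is one of the two stopping levels of Lemma~\ref{past} for $x=\chi(\alpha)$. It therefore attains $w(\chi(\alpha))$ for every $\alpha$.
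\end{proof}

Uniqueness carries over from the single investment problem.

\begin{prop}\label{unique}
Suppose that, for every $x\in[0,1]$, $T(x)$ is the only optimal stopping time for $V_0(x)$ up to $\P_x$-null sets. Then every optimal strategy satisfies $\tau_u=\tau^*_u$ for almost every $u$, almost surely. The hypothesis holds for payoff (a) of Lemma~\ref{examples}, for which $b$ is a constant in $(K,1)$.
\end{prop}

\begin{proof}
The measures $\P_x$ are equivalent on each $\F_t$. Two stopping times that agree almost surely under one of them thus do so under all. If $x_n\to x$ monotonically, then $T(x_n)$ converges to a stopping time $\tau$. We have $j_i(T(x_n))\to j_i(\tau)$, because the filtered reward is continuous on $[0,\infty]$ and dominated. Hence $\tau$ is optimal for $V_0(x)$, and so $\tau=T(x)$ almost surely. This shows that $\hat\alpha$ is continuous.

It follows that $\chi$ is strictly increasing on $(\alpha_0,\alpha_1)$. Indeed, if $\chi(\alpha)=\chi(\alpha')$ with $\alpha_0<\alpha<\alpha'<\alpha_1$, then by~\eqref{interval} the function $\hat\alpha$ takes at most one value in $(\alpha,\alpha']$. This contradicts its continuity.

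If $w$ is differentiable at $x$, every optimal $\eta$ in~\eqref{w} has $\E\eta=-w'(x)$. If $\eta$ and $\eta'$ are optimal, then so are $\eta\wedge\eta'$ and $\eta\vee\eta'$, as their sum is $\eta+\eta'$. These two have equal means, and so $\eta=\eta'$ almost surely. Thus $w(\chi(\alpha))$ has a unique optimizer for all but countably many $\alpha\in(\alpha_0,\alpha_1)$.

Now let $(\tau_u)$ be optimal. By Proposition~\ref{verif}, equality holds throughout the proof of Proposition~\ref{upper}. From~\eqref{layers} we get $\eta_\alpha=\eta^*_\alpha$ almost surely for almost every $\alpha$. Hence $S_u=\hat\alpha(\Gamma_u)$ for almost every $(u,\omega)$. The laws of $\omega$ under $\P_0$ and $\P_1$ are equivalent, so equality in~\eqref{first} gives $j_i(\tau^\omega_u)=L_{\hat\alpha(\Gamma_u)}(i)$ for both $i$ and almost every $(u,\omega)$. Then $\tau^\omega_u$ is optimal for $V_0(\Gamma_u)$, and it equals $T(\Gamma_u)$ almost surely.

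For payoff (a), $D(t,y,x)=e^{-rt}(V_0(x)-x+K)$, so $b$ is constant. Since $V_0(K)>0$, we have $b>K$. If $b\ge1$, then $T(x)=\infty$ for all $x<1$, because $\Phi_{0,t}(x)<1$. This would give $V_0(x)=0<x-K$ on $(K,1)$, so $b<1$. The function $c$ in~\eqref{c} is strictly increasing, and $c(b)\ge0$, since otherwise a short wait at $b$ would pay. The Snell envelope thus has the strictly negative drift $-e^{-rt}c(\Pi_t)$ while $\Pi_t>b$. It is a martingale up to any optimal $\tau$, so
\[
T(x)\le\tau\le\inf\{t\ge0:\Pi_t>b\}.
\]
The two bounds agree almost surely, as the diffusion coefficient of $\Pi$ does not vanish at $b$.
\end{proof}

We can now state the separation principle.

\begin{thm}\label{main}
Let $\theta$ be a two-state chain with rates $\lambda_0,\lambda_1\ge0$, let $a$ be any learning schedule, and let $g$ be a continuous payoff satisfying~\eqref{growth} and Assumption~\ref{ass}. Let $b$ be the boundary of the single investment problem~\eqref{single}, and let $p$ be the optimistic prior~\eqref{p}, which does not depend on $g$. Then the following hold.
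\begin{enumerate}[(i)]
\item An optimal stake in problem~\eqref{problem} is
\begin{equation}\label{Ustar}
U^*_t=\sup_{0\le s\le t}\ \inf\left\{u\in[0,1):\Phi_{-a(u),s}(p(u))<b(s,X_s)\right\},\qquad\inf\emptyset=1.
\end{equation}
\item With $V_0''$ the second derivative of $V_0$ in the sense of measures,
\begin{equation}\label{value}
\mathcal V=V_0(\pi)+\int_{(0,1)}\big(w(x)-(\pi-x)^+\big)\,V_0''(\dif x).
\end{equation}
\item If $V_0(x)$ has an almost surely unique optimal stopping time for every $x\in[0,1]$, as it does for payoff (a), then $U^*$ is the only optimal stake up to indistinguishability.
\end{enumerate}
\end{thm}

\begin{proof}
By Propositions~\ref{upper} and~\ref{verif}, $(\tau^*_u)$ is optimal and $\mathcal V=\hat{\mathcal V}$. Since $\Phi_{0,s}(\Gamma_u)=\inf_{v\le u}\Pi^v_s$, we have $\tau^*_u\le t$ exactly when, for some $s\le t$,
\[
\Pi^v_s\ge b(s,X_s)\quad\text{for all }v\le u.
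\]
For fixed $s$, these $u$ form an initial segment of $[0,1)$ whose length is the infimum in~\eqref{Ustar}. This proves (i).

For (ii), subtract~\eqref{V0} from $\hat{\mathcal V}$. On $(0,1)$, the image under $\chi$ of Lebesgue measure on $[\alpha_0,\alpha_1]$ is $V_0''$. The points $0$ and $1$ contribute nothing, because $w(x)=(\pi-x)^+$ there. Part (iii) is Proposition~\ref{unique}.
\end{proof}

\begin{rem}
Let $P_{ij}$ be the true posterior probability of $\{\theta_{-a(u)}=i,\ \theta_t=j\}$, and let $z=\pi(-a(u))$. For finite $b=b(t,X_t)$, the test $\Pi^u_t\ge b$ reads
\[
\frac{1-p(u)}{1-z}\sum_{j=0}^1P_{0j}(j-b)+\frac{p(u)}{z}\sum_{j=0}^1P_{1j}(j-b)\ge0.
\]
So investment is triggered by a plane in the three-dimensional simplex of beliefs.
\end{rem}

For a finite number of tranches, the optimistic prior is found by a recursion.

\begin{prop}\label{tranches}
Let $a(u)=\ep\lfloor Nu\rfloor$ and $p_k=p(k/N)$ for $k=0,\ldots,N-1$. The strategy of Theorem~\ref{main} buys whole tranches. With $k$ tranches in hand, it buys the next one as soon as $\Phi_{-k\ep,t}(p_k)\ge b(t,X_t)$. Moreover, $p_k=\min\{x:\Psi_k(h^x)=0\}$, where $h^x=(-x,1-x)^\top$ and
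\begin{equation}\label{recursion}
\Psi_N=0,\qquad\Psi_k(h)=\Big(\overline{\pi(-k\ep)}\,h+\E^\W\left[\Psi_{k+1}(M_{0,\ep}h)\right]\Big)^+.
\end{equation}
\end{prop}

\begin{proof}
No information arrives between the levels $k/N$ and $(k+1)/N$. So any $\eta\in\cS_{k/N}$ is either constant or at least $(k+1)/N$. For $u\in[k/N,(k+1)/N)$, its ratio in~\eqref{p} at $k/N$ is then a convex combination of $\pi(-k\ep)$ and a ratio at $u$. Hence $p_k\le p(u)$, and $\Gamma$ is constant on the tranche.

The stated rule for $k=0$ is~\eqref{candidate}. Let $k\ge1$. If $\Pi_0^{k/N}\ge\Gamma_{(k-1)/N}$, then both~\eqref{candidate} and the stated rule buy this tranche together with the previous one. Otherwise both buy it at $T(\Pi^{k/N}_0)$.

The same alternative for $\eta$, together with~\eqref{dpp}, shows that $\Psi_k=N\psi_{k/N}$ satisfies~\eqref{recursion}. Finally, $\psi_{k/N}(h^x)>0$ if and only if $x<p_k$.
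\end{proof}

\begin{rem}
The functions $\Psi_k$ are positively homogeneous on $\mathbb R^2$, so~\eqref{recursion} is a recursion in one variable. It also approximates the schedule $a(u)=\delta u$ when $\ep=\delta/N$. Rounding a stopping level up to a multiple of $1/N$ changes it by at most $1/N$. Hence $p_{Nu}\to p(u)$ along those $N$ for which $Nu$ is an integer, and the two values of~\eqref{problem} differ by at most $(\alpha_1-\alpha_0)/N$.
\end{rem}

\section{Sensitivity analysis}\label{ch6}

\subsection*{The choice of prior}

It is natural to keep the boundary $b$ and apply it to the true posterior. For a continuous schedule, this loses the entire value of the record.

\begin{prop}\label{myopic}
In the setting of Theorem~\ref{main}, let $a$ be continuous. The strategy obtained by replacing $p(u)$ with the true prior $\pi(-a(u))$ earns exactly $V_0(\pi)$.
\end{prop}

\begin{proof}
Now $\Gamma$ is the running minimum of the bounded continuous martingale $\Lambda(a(u))$, which starts at $\pi$. Let $\eta$ be either $\Leb\{u:\Gamma_u>x\}$ or $\Leb\{u:\Gamma_u\ge x\}$. If $x>\pi$, then $\eta=0$. If $x\le\pi$, then $\Lambda(a(\eta))=x$ on $\{\eta<1\}$, and so
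\[
\E[\eta(\theta_0-x)]=\E\big[\eta\,(\Lambda(a(\eta))-x)\big]=\E\big[\Lambda(a(\eta))-x\big]=\pi-x.
\]
The computation in the proof of Proposition~\ref{verif} then gives the right-hand side of~\eqref{V0}.
\end{proof}

\subsection*{Calendar time}

Let $\gamma=2\sqrt{\lambda_0\lambda_1}$. We recall a known bound on filter stability, see~\cite{AZ,BCL}:
\begin{equation}\label{forget}
|\Phi_{s,t}(x)-\Phi_{s,t}(x')|\le e^{-\gamma(t-s)}.
\end{equation}
For two states it has a short proof. Let $0<x'<x<1$, and let $\Delta$ and $m$ be the difference and the mean of the log-odds of the two filters. The Zakai equation gives $\dot\Delta=-2\sinh(\Delta/2)(\lambda_0e^{-m}+\lambda_1e^m)$. Hence $\frac{\dif}{\dif t}\log\tanh(\Delta/4)\le-\gamma$. The two filters differ by at most $\tanh(\Delta/4)$, which proves~\eqref{forget}. The endpoints follow by continuity.

For payoff (a), the optimal strategy therefore buys the unit $u$ at time $t$ only if the true belief is at least $b-e^{-\gamma(t+a(u))}$. If $\gamma>0$, purchases with negative expected value, as observed in~\cite{TW,LBD}, cannot occur after the deterministic time $\gamma^{-1}\log\frac1{b-K}$.

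\subsection*{The length of the record}

Let the chain be stationary and let $a(u)=\delta u$. Extend $(\theta,X)$ to all negative times. Then $p(u)=q(\delta(1-u))$, where
\[
q(d)=\sup_\eta\frac{\E[\eta\,\theta_0]}{\E[\eta]},
\]
and $\eta\le d$ ranges over the stopping times of $v\mapsto\sigma\{X_s:-v\le s\le0\}$ with $\E\eta>0$. For payoff (a), the first unit is bought at time zero exactly when $q(\delta)\ge b$. The next result shows that switching, however slow, changes the order at which $q$ approaches one.

\begin{thm}\label{deep}
Let the chain be stationary. If $\lambda_0=\lambda_1=0$, then $1-q(d)=O(1/d)$ as $d\to\infty$. If $\lambda_0,\lambda_1>0$, then
\[
1-q(d)\sim\frac{2\lambda_1}{\rho^2\log d}\qquad\text{as }d\to\infty.
\]
\end{thm}

\begin{proof}
For a constant state, let $\eta$ be the minimum of $d$ and the first time at which the likelihood ratio of the record falls to $1/2$. Then $\E_0\eta\le(2\log2)/\rho^2$ and $\E_1\eta\ge d/2$, which gives the first claim.

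Let $\lambda_0,\lambda_1>0$ and $c_*=2\lambda_1/\rho^2$. By~\eqref{forget}, the martingale $\Lambda(v)$ has a limit $\Lambda(\infty)$ with $|\Lambda(v)-\Lambda(\infty)|\le e^{-\gamma v}$. Since $\Lambda(v)$ has the law of $\Pi_v$ under $\P_\pi$, the limit has the invariant law of the diffusion $\Pi$ in~\eqref{wonham}. This is the normalized speed measure, whose density is proportional to
\[
\frac1{z^2(1-z)^2}\exp\left(\int_{1/2}^z\frac{2(\lambda_0(1-y)-\lambda_1y)}{\rho^2y^2(1-y)^2}\,\dif y\right).
\]
Near $z=1$, the logarithm of this density is $-c_*/(1-z)+O(|\log(1-z)|)$. Hence
\begin{equation}\label{tail}
\P\big(\Lambda(\infty)>1-\beta\big)=\exp\left(-\frac{c_*+o(1)}\beta\right)\qquad\text{as }\beta\downarrow0.
\end{equation}
Fix $c'>0$, and put $\beta=c'/\log d$ and $x=1-\beta$. We show that, for large $d$, $q(d)>x$ if $c'>c_*$ and $q(d)\le x$ if $c'<c_*$.

\textit{Case $c'>c_*$.} Choose $\zeta>0$ with $c'(1-2\zeta)>c_*$, and define $v_0$ by $e^{-\gamma v_0}=\zeta\beta$. Then $v_0=O(\log\log d)$. Let $\eta=d$ if $\Lambda(v_0)>x$, and $\eta=v_0$ otherwise. We have
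\begin{align*}
\E[\eta(\theta_0-x)]&\ge-v_0+(d-v_0)\,\E(\Lambda(v_0)-x)^+\\
&\ge-v_0+(d-v_0)\,\zeta\beta\,\P\big(\Lambda(\infty)>1-(1-2\zeta)\beta\big).
\end{align*}
By~\eqref{tail}, the last term grows like a positive power of $d$. So $q(d)>x$ for large $d$.

\textit{Case $c'<c_*$.} Choose $\zeta\in(0,(1-\pi)/4)$ with $c'(1+2\zeta)/(1-\zeta)<c_*$, and take $d$ so large that $\beta\le(1-\pi)/4$. Write $M_v=M_{-v,0}$. For any stopping time $\eta\le d$,
\begin{equation}\label{underW}
\E[\eta(\theta_0-x)]=\E^\W\int_0^\eta\bar\pi M_vh^x\,\dif v.
\end{equation}
By~\eqref{M}, $\dif M_v=(Q\dif v+\rho H\dif\check B_v)M_v$, where $\check B_v=-B_{-v}$ is a $\W$-Brownian motion. Let $\xi$ be the first $v$ at which an entry of $M_v-\Id$ has modulus $\zeta$. Before $\xi$, the integrand in~\eqref{underW} is at most $\pi-x+\zeta\le-(1-\pi)/2$. It\^o's formula for the sum of the squared entries of $M_v-\Id$ gives
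\begin{equation}\label{exit}
\W(\eta>\xi)\le C_\zeta\,\E^\W[\eta\wedge\xi],
\end{equation}
where $C_\zeta$ depends only on $\zeta$, $Q$ and $\rho$.

By the strong Markov property, $M_{\xi+v}=M'_vM_\xi$, where $M'$ is an independent copy of $M$ under $\W$. Let $R$ be any possible value of $M_\xi$. Since $h^x=\beta\one-(1,0)^\top$, for $z\in[0,1]$ we have
\[
\bar zRh^x\le\beta(1+2\zeta)-(1-z)(1-\zeta)\le1.
\]
A change of measure and Jensen's inequality therefore give, for all $v$,
\[
\E^\W(\bar\pi M'_vRh^x)^+=\E\big(\overline{\Lambda(v)}Rh^x\big)^+\le\E\big(\overline{\Lambda(\infty)}Rh^x\big)^+\le\P\left(\Lambda(\infty)>1-\frac{1+2\zeta}{1-\zeta}\beta\right)=:P_d.
\]
By~\eqref{tail}, $dP_d\to0$. Splitting the integral in~\eqref{underW} at $\eta\wedge\xi$ and using~\eqref{exit}, we find
\[
\E[\eta(\theta_0-x)]\le\left(-\frac{1-\pi}2+C_\zeta\,dP_d\right)\E^\W[\eta\wedge\xi].
\]
For large $d$ the bracket is negative, and it does not depend on $\eta$. So $q(d)\le x$.
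\end{proof}

\subsection*{The number of states}

With two states, Proposition~\ref{tranches} says that the first tranche is bought at the time $T(p_0)$, for one prior $p_0$ that serves all payoffs. This fails with three states. In the next result, strategies are defined as in Section~\ref{ch2}.

\begin{prop}\label{three}
Let $\theta$ be constant in time, with values $0,1,2$, probabilities $\pi_0,\pi_1,\pi_2>0$ and drifts $\mu_0<\mu_1<\mu_2$. Let $a(u)=\ep\lfloor2u\rfloor$. There is no probability vector $p$ with the following property: for every $r>0$ and every payoff $e^{-rt}f_\theta$ with $f_0<f_1<f_2$, some optimal strategy buys the first tranche at a time that is optimal for a single investment under the prior $p$.
\end{prop}

\begin{proof}
The statistic $Y=-X_{-\ep}/(\sigma\sqrt\ep)$ is sufficient for the record on $[-\ep,0]$. In state $i$ it is normal with mean $m_i=\mu_i\sqrt\ep/\sigma$ and variance one. Put
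\[
F(f)=\E f_\theta+\E\big(\E[f_\theta\mid Y]\big)^+.
\]
By acting only at time zero, or not at all, the investor can earn $F(f)^+/2$.

Suppose that $p$ exists. Fix $f$, let $T_r$ be the corresponding time of the first purchase, and let $e_r=\E_0e^{-rT_r}$. As $r\to\infty$, we have $\E_ie^{-r\tau}-\E_0e^{-r\tau}\to0$ uniformly over stopping times $\tau$. Indeed, times after $r^{-1/2}$ contribute at most $e^{-\sqrt r}$, and the three laws of $X$ on $[0,r^{-1/2}]$ merge in total variation. The second tranche cannot be bought before $T_r$, so the two optimality properties of $T_r$ give
\[
F(f)^+\le e_rF(f)+o(1),\qquad(p\cdot f)^+\le e_r\,p\cdot f+o(1).
\]
If $p\cdot f>0$, then $e_r\to1$ and $F(f)\ge0$. If $p\cdot f<0$, then $e_r\to0$ and $F(f)\le0$. By continuity, $F=0$ on
\[
\mathcal C=\{f:f_0<f_1<f_2,\ p\cdot f=0\},
\]
which is a nonempty, convex and relatively open subset of the plane $p^\perp$.

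For $f\in\mathcal C$, the equation $F(f)=0$ forces $f_0<0<f_2$. The function $y\mapsto\E[f_\theta\mid Y=y]$ increases strictly from $f_0$ to $f_2$. It thus has a unique zero $y(f)$, which is continuous in $f$. With $\mathcal N$ the standard normal distribution function, we have
\[
F(f)=\max_y\,n(y)\cdot f,\qquad n_i(y):=\pi_i\big(1+\mathcal N(m_i-y)\big),
\]
and the maximum is attained at $y(f)$. The linear form $n(y(f))$ is nonpositive on $\mathcal C$ and vanishes at $f$. It therefore vanishes on $p^\perp$, so $n(y(f))$ is parallel to $p$.

The ratio $n_2/n_0$ is analytic and not constant. Hence $y(f)$ takes a single value $y$ on the connected set $\mathcal C$. The first-order condition gives $n'(y)\cdot f=0$ on $\mathcal C$, so $n'(y)$ is parallel to $n(y)$. This means that
\[
\frac{1+\mathcal N(z)}{\mathcal N'(z)}=\sqrt{2\pi}\,e^{z^2/2}+\int_0^\infty e^{zs-s^2/2}\,\dif s
\]
takes the same value at the three distinct points $z=m_i-y$. The function is strictly convex, so this is impossible.
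\end{proof}

\begin{rem}
The proof of Theorem~\ref{main} uses that the payoff per unit does not depend on the stake, that the stake does not affect the quality of future observations, and that the record is read backwards in order. We do not know what replaces the principle under diminishing returns or under the learning-by-doing effect of~\cite{LBD}. Nor do we know whether an investor who may choose which part of the record to read should always take the most recent unread part.
\end{rem}

\end{document}
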